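# A Short Proof of the Sample Complexity Bound for Differential Analysis of Networks that Obey Conservation Laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network that obeys a conservation law, a Laplacian links the node potentials to the injected flows. Cheng, Rayas, Anguluri, and Dasarathy state that an $\ell_1$-regularized estimator recovers the difference of two such Laplacians, with no false edges and element-wise error $\mathcal O(\sqrt{p\log p/n})$, from $n=\Omega(pd^2\log p)$ samples. We prove this guarantee for Gaussian and jointly sub-Gaussian potentials using two elementary lemmas and the textbook bound for a sample covariance matrix. The proof never inverts the empirical Hessian and assumes no bound on the condition numbers of the Laplacians. The original statement asks only that each coordinate be sub-Gaussian. We show that it is false in that generality, and that it becomes true after a logarithmic correction.

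## 1 Introduction

Let $X\in\mathbb R^p$ collect the flows injected at the $p$ nodes of a network, and let $Y\in\mathbb R^p$ collect the node potentials. A conservation law, such as Kirchhoff's, takes the form $B^*Y=X$ for an invertible Laplacian $B^*$. *Differential network analysis* asks for the sparse difference $\Delta^*=B_2^*-B_1^*$ between two networks, given samples of their potentials. Rayas et al. [2] proposed an estimator that applies the D-trace loss of Yuan et al. [3] to square roots of sample covariance matrices. Its sample complexity is the subject of the main theorem of Cheng et al. [1, Theorem 1].

The only earlier argument we know for that theorem is the one in [1]. It uses five lemmas, two of which defer to the supplement of [3]. It expands the inverse of the empirical Hessian, controls the remainder, and transfers an irrepresentability condition from the population to the sample. It also has two gaps. Section 5.2.1 of [1] uses $\sqrt{\|H\|_{op}}\le\sqrt p\,\|H\|_\infty$, which fails whenever $0<\|H\|_\infty<1/p$. Lemma 1 of [1] is stated for the support size $s$ but applied with the degree $d$.

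Our proof measures the noise by the *Euclidean norms of its columns*. One application of Cauchy–Schwarz then controls the Hessian at the cost of a single factor $d$, and the optimality conditions can be checked against the population Hessian. The column bound comes from a short square root perturbation lemma. Section 5 contains the whole proof. The Appendix is needed only for the coordinate-wise tail assumption.

Several ingredients are borrowed. The *primal-dual witness* method is due to Wainwright [4]. Running it with the population Hessian and a remainder follows Ravikumar et al. [5] and van de Geer [6]. Our square root lemma applies a classical estimate for Sylvester equations, as in Davis and Kahan [7], on dyadic spectral bands. Its closest predecessor known to us is the relative perturbation bound of Mathias [8], which carries a factor of order $\log p$. Here we can afford only $\sqrt{\log p}$.

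## 2 Preliminaries and Background

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{1,\infty}$ for the largest absolute row sum. Throughout, $p\ge2$.

For $i\in\{1,2\}$, let $B_i^*\succ0$ and $\Psi_i=(B_i^*)^{-1}$. The injection $X_i$ has mean zero and known covariance $M_i^2$, with $M_i\succ0$. Put $Y_i=\Psi_iX_i$ and $\widetilde Y_i=M_iY_i$. Then
$$\operatorname{Cov}(\widetilde Y_i)=R_i^2,\qquad R_i=M_i\Psi_iM_i .$$
Given $n$ independent copies of $\widetilde Y_i$, let $A_i\succeq0$ be the square root of their sample covariance $\frac1n\sum_t\widetilde Y_i^{(t)}\widetilde Y_i^{(t)\top}$. Set $\widehat\Psi_i=M_i^{-1}A_iM_i^{-1}$.

The population and empirical Hessians act on $p\times p$ matrices by
$$\Gamma D=\tfrac12(\Psi_1D\Psi_2+\Psi_2D\Psi_1),\qquad \widehat\Gamma D=\tfrac12(\widehat\Psi_1D\widehat\Psi_2+\widehat\Psi_2D\widehat\Psi_1).$$
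They are averages of Kronecker products, so $\Gamma\succ0$ and $\widehat\Gamma\succeq0$. The estimator of [2] is
$$\widehat\Delta\in\arg\min_{\Delta\in\mathbb R^{p\times p}}L(\Delta)+\lambda_n\sum_{j\ne k}|\Delta_{jk}|,\qquad L(\Delta)=\tfrac12\langle\Delta,\widehat\Gamma\Delta\rangle-\langle\Delta,\widehat\Psi_1-\widehat\Psi_2\rangle. \tag{1}$$
It rests on the identity
$$\Psi_1\Delta^*\Psi_2=\Psi_2\Delta^*\Psi_1=\Psi_1-\Psi_2. \tag{2}$$

## 3 Tail Conditions

**Definition 1.** A mean-zero vector $Z\in\mathbb R^p$ is *jointly sub-Gaussian* with parameter $\sigma$ if
$$\mathbb E\,e^{u^\top Z}\le \exp\big(\sigma^2\operatorname{Var}(u^\top Z)/2\big)\quad\text{for all }u\in\mathbb R^p.$$
It is *marginally sub-Gaussian* if this holds whenever $u$ is a multiple of a coordinate vector.

For nonzero $Z$, either condition forces $\sigma\ge1$. Gaussian vectors, which form the basic model of [1, 2], satisfy both with $\sigma=1$. The main proof uses one probabilistic fact.

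**Fact 1** ([9, Theorem 4.6.1 and its proof], applied to $R^{-1}Z$)**.** There is an absolute constant $c\ge1$ with the following property. Let $Z$ be jointly sub-Gaussian with parameter $\sigma$ and covariance $R^2$, where $R\succ0$. Let $A^2$ be the sample covariance of $n\ge p+\tau$ independent copies, where $\tau>0$. With probability at least $1-2e^{-\tau}$,
$$\|R^{-1}A^2R^{-1}-I\|\le c\sigma^2\sqrt{(p+\tau)/n}.$$

## 4 Statement of Main Result

Let $S$ consist of the support of $\Delta^*$ and the diagonal. Let $d$ be the largest number of elements of $S$ in a row, and put $\kappa=\|(\Gamma_{S,S})^{-1}\|_{1,\infty}$.

**Assumption 1** (Irrepresentability)**.** For some $\alpha\in(0,1]$,
$$\max_{e\in S^c}\|\Gamma_{e,S}(\Gamma_{S,S})^{-1}\|_1\le1-\alpha .$$

With $\operatorname{sd}$ denoting standard deviation, define
$$\mu=\max_i\|M_i^{-1}\|,\qquad \rho=\max_{i,j}\max\big\{\mu\operatorname{sd}(Y_{ij}),\ \mu^2\operatorname{sd}(\widetilde Y_{ij})\big\},$$
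$$\omega=\max\big\{\|M_1M_2^{-1}\|,\ \|M_2M_1^{-1}\|\big\}\ge1 .$$

**Theorem 1.** Suppose that Assumption 1 holds and that $\widetilde Y_1,\widetilde Y_2$ are jointly sub-Gaussian with parameter $\sigma$. Let $\eta>2$ and $\tau=\eta\log p+\log4$. For a suitable absolute constant $C$, set
$$\widetilde C_0=\Big(\frac{C\sigma^2\kappa\rho^2d}{\alpha}\Big)^2,\qquad \widetilde C_1=\frac{C\sigma^2\kappa^2\rho^3\min\{d,\omega\}}{\alpha},\qquad \lambda_n=\frac{2\widetilde C_1}{3\kappa}\sqrt{\frac{p\tau}n}.$$
If $n\ge p\,\widetilde C_0\tau$, then with probability at least $1-p^{-\eta}$ problem (1) has a unique solution, and

(a) $\widehat\Delta_{S^c}=0$;

(b) $\|\widehat\Delta-\Delta^*\|_\infty\le\widetilde C_1\sqrt{p\tau/n}$.

The constants defined in Appendix A.2 of [1] grow at least as $d^4$ and $d^3$, although its main text treats them as $\mathcal O(d^2)$ and $\mathcal O(1)$. Ours are $\mathcal O(d^2)$ and $\mathcal O(\min\{d,\omega\})$. Thus $\widetilde C_1$ is free of $d$ whenever the two known injection covariances are comparable. The failure probability improves from $p^{2-\eta}$ to $p^{-\eta}$, and the assumption $s<p$ is not needed.

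Our statement departs from the wording of [1] in three places.

*The diagonal.* We include it in $S$, as in [5], because (1) does not penalize it. Otherwise (a) is false. Indeed, for $B_1^*=B_2^*$ it would give $\widehat\Delta=0$, and hence $(\widehat\Psi_1)_{11}=(\widehat\Psi_2)_{11}$. This has probability zero for independent Gaussian samples.

*The scale.* Since $Y_i=M_i^{-1}\widetilde Y_i$, we have
$$\rho\le\max_i\|M_i^{-1}\|_{1,\infty}^2\cdot\max_{i,j}\operatorname{sd}(\widetilde Y_{ij}).$$
These are the quantities in the constant $\widetilde C$ of [1], once its norm of $M_i^{-1}$ is read as the row-sum norm. We read it so because inequality (20) of [1] needs submultiplicativity. The row-sum and entrywise norms agree for uncorrelated injections. For correlated injections we do not claim a bound in terms of the entrywise norm.

*The tails.* Definition 2 of [1] is the marginal condition. Under it the stated rate is false, but only logarithmic factors are lost.

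**Proposition 1.** Theorem 1 fails for marginally sub-Gaussian vectors. This is so for every choice of $\lambda_n$, even with failure probability $p^{2-\eta}$, and with any constants $\widetilde C_0,\widetilde C_1$ that depend only on $\eta$ and on bounds for $\sigma,\kappa,1/\alpha,\mu,\rho,\omega,d$.

**Theorem 2.** For marginally sub-Gaussian vectors, Theorem 1 holds with $\tau$ replaced by $(\tau+\log n)^3$ and $\min\{d,\omega\}$ replaced by $d$.

Both are proved in the Appendix.

## 5 Proof of Main Result

### 5.1 Primal-Dual Witness Method

For every $D$ supported on $S$, the definition of $\kappa$ and Assumption 1 give
$$\|D\|_\infty\le\kappa\|(\Gamma D)_S\|_\infty,\qquad \|(\Gamma D)_{S^c}\|_\infty\le(1-\alpha)\|(\Gamma D)_S\|_\infty. \tag{3}$$

**Lemma 1.** Write $\lambda=\lambda_n>0$. Suppose that, for all $D$ supported on $S$,
$$\|(\widehat\Gamma-\Gamma)D\|_\infty\le\frac{\alpha}{4\kappa}\|D\|_\infty,\qquad\text{and that}\qquad\|\nabla L(\Delta^*)\|_\infty\le\frac{\alpha\lambda}8. \tag{4}$$
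Then (1) has a unique solution, $\widehat\Delta_{S^c}=0$, and $\|\widehat\Delta-\Delta^*\|_\infty\le\frac32\kappa\lambda$.

*Proof.* By (3) and (4), the positive semidefinite matrix $\widehat\Gamma_{S,S}$ has trivial kernel. So the objective has a unique minimizer $\Delta^*+D$ among matrices supported on $S$. The gradient of $L$ there is $G=\nabla L(\Delta^*)+\widehat\Gamma D$, and optimality gives $\|G_S\|_\infty\le\lambda$.

Let $z=\|G-\Gamma D\|_\infty$. Then $\|(\Gamma D)_S\|_\infty\le\lambda+z$, so (3) and (4) give
$$z\le\frac{\alpha\lambda}8+\frac\alpha4(\lambda+z),\qquad\text{whence}\qquad z\le\frac{\alpha\lambda}2.$$
By (3) again, $\|D\|_\infty\le\frac32\kappa\lambda$ and
$$\|G_{S^c}\|_\infty\le(1-\alpha)(\lambda+z)+z\le(1-\alpha^2/2)\lambda<\lambda .$$
By convexity and optimality on $S$, the objective at any $\Delta$ exceeds its value at $\Delta^*+D$ by at least $(\lambda-\|G_{S^c}\|_\infty)\sum_{e\in S^c}|\Delta_e|$. Hence $\Delta^*+D$ is the unique global minimizer. ∎

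### 5.2 Square Root Perturbation Bound

**Lemma 2.** Let $A\succeq0$ and $R\succ0$ satisfy $\|R^{-1}A^2R^{-1}-I\|\le\epsilon\le\frac12$. For every vector $v$ and integer $m\ge1$,
$$\|(A-R)v\|\le6\epsilon\big(\sqrt m\,\|Rv\|+2^{-m}\|R\|\,\|v\|\big).$$

*Proof.* Put $F=A-R$, so that $AF+FR=A^2-R^2$. If $P$ is the spectral projection of $R$ for an interval $(r/2,r]$, then
$$(A+rI)FP=(A^2-R^2)P+FP\,(rI-R)P .$$
Multiply by $(A+rI)^{-1}$, whose norm is at most $1/r$. Since $\|(rI-R)P\|\le r/2$, the last term contributes at most $\|FP\|/2$. Therefore
$$\|FP\|\le2\,\|(A+rI)^{-1}(A^2-R^2)P\|. \tag{5}$$
The hypothesis gives $R^2\preceq2A^2\preceq2(A+rI)^2$, so $\|(A+rI)^{-1}R\|\le\sqrt2$. Writing $A^2-R^2=R(R^{-1}A^2R^{-1}-I)R$ in (5), we get $\|FP\|\le3\epsilon r$.

Apply this with $r_k=2^{-k}\|R\|$ for $k\ge0$. The corresponding projections $P_k$ are mutually orthogonal and sum to $I$, so
$$\|Fv\|\le3\epsilon\sum_{k\ge0}r_k\|P_kv\|\le6\epsilon\sum_{k<m}\|P_kRv\|+3\epsilon\|v\|\sum_{k\ge m}r_k .$$
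The first sum on the right is at most $\sqrt m\|Rv\|$ by Cauchy–Schwarz. The second equals $2^{1-m}\|R\|$. ∎

### 5.3 Proof of Theorem 1

Since $\operatorname{sd}(Y_{ik})=\|M_i\Psi_ie_k\|$ and $\|R_i\|^2\le\operatorname{tr}R_i^2$, the definition of $\rho$ gives
$$\|\Psi_ie_k\|\le\mu\|M_i\Psi_ie_k\|\le\rho,\qquad\mu^2\|R_i\|\le\sqrt p\,\rho. \tag{6}$$
Put $\beta=\kappa\rho^2$. Taking $D=e_1e_1^\top$ in (3) shows that $\beta\ge1$. Taking $D=\Delta^*$ and using (2) shows that $\|\Delta^*\|_\infty\le2\kappa\rho$.

Let $\delta=(C/96)\,\sigma^2\sqrt{p\tau/n}$, where $C/96\ge24c$. The conditions on $n$ and $\lambda_n$ become
$$96\beta d\delta\le\alpha,\qquad \alpha\lambda_n/8=8\beta\min\{d,\omega\}\rho\delta. \tag{7}$$

**Step 1: the noise.** By Fact 1, with probability at least $1-4e^{-\tau}=1-p^{-\eta}$, both pairs $(A_i,R_i)$ satisfy the hypothesis of Lemma 2 with $\epsilon=c\sigma^2\sqrt{(p+\tau)/n}\le\delta<\frac12$. We work on this event.

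Take $m=\lceil2\log_2p\rceil\le2\min\{p,\tau\}$, so that $6\epsilon\sqrt m\le\delta/2$. The noise is
$$E_i=\widehat\Psi_i-\Psi_i=M_i^{-1}(A_i-R_i)M_i^{-1}.$$
Apply Lemma 2 to $M_i^{-1}v$, and use $R_iM_i^{-1}=M_i\Psi_i$ and (6). For every $v$,
$$\|E_iv\|\le\frac\delta2\Big(\mu\|M_i\Psi_iv\|+\frac\rho p\|v\|\Big). \tag{8}$$
In particular, every column of $E_i$ has norm at most $\rho\delta$.

**Step 2: the Hessian.** A matrix $D$ supported on $S$ has at most $d$ nonzero entries in each row and column, so $\|D\|\le d\|D\|_\infty$. Expand
$$\widehat\Psi_1D\widehat\Psi_2-\Psi_1D\Psi_2=E_1D\Psi_2+\Psi_1DE_2+E_1DE_2, \tag{9}$$
and likewise with the indices exchanged. For symmetric $U$ we have $|(UDV)_{jk}|\le\|Ue_j\|\,\|D\|\,\|Ve_k\|$. Hence
$$\|(\widehat\Gamma-\Gamma)D\|_\infty\le3d\rho^2\delta\,\|D\|_\infty. \tag{10}$$
By (7), the first condition in (4) holds.

**Step 3: the gradient.** By (2), $\nabla L(\Delta^*)=(\widehat\Gamma-\Gamma)\Delta^*-E_1+E_2$. So (10) gives
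$$\|\nabla L(\Delta^*)\|_\infty\le(6\beta d+2)\rho\delta\le8\beta d\rho\delta. \tag{11}$$

To replace $d$ by $\omega$, take $D=\Delta^*$ in (9). Each entry of the first two terms is a coordinate of some $E_iv$, where $v=\Delta^*\Psi_{3-i}e_k$. For this vector, $\|v\|\le2\beta d\le2\beta p$. Also $\Psi_iv=(\Psi_1-\Psi_2)e_k$ by (2), so $\mu\|M_i\Psi_iv\|\le2\omega\rho$ by (6). Thus (8) gives $\|E_iv\|\le(\omega+\beta)\rho\delta$. The entries of the third term are at most $2\beta d\rho\delta^2\le\rho\delta$. Altogether,
$$\|\nabla L(\Delta^*)\|_\infty\le(2\omega+2\beta+3)\rho\delta\le8\beta\omega\rho\delta .$$

With (7) and (11), this is the second condition in (4). Lemma 1 now gives uniqueness, (a), and (b). ∎

## 6 Discussion and Future Work

The sample size $pd^2\log p$ has a simple source. The columns of the noise have length $\mathcal O(\sqrt{p\log p/n})$, and the witness succeeds once $d$ times this length is small. Frobenius and operator norm bounds follow on multiplying (b) by $\sqrt{|S|}$ and $\min\{\sqrt{|S|},d\}$, respectively.

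We have not removed the factor $p$, which the experiments in [1, 2] suggest may be unnecessary. Proposition 1 shows that marginal tail bounds cannot suffice to remove it from the error bound. We have not optimized the logarithms in Theorem 2, and we do not treat the separate polynomial-tail result [1, Theorem 2].

## References

[1] J. Cheng, A. Rayas, R. Anguluri, and G. Dasarathy. The sample complexity of differential analysis for networks that obey conservation laws.

[2] A. Rayas, R. Anguluri, J. Cheng, and G. Dasarathy. Differential analysis for networks obeying conservation laws. In *ICASSP*, 2023. arXiv:2302.00002.

[3] H. Yuan, R. Xi, C. Chen, and M. Deng. Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 104(4):755–770, 2017.

[4] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

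[5] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

[6] S. van de Geer. Worst possible sub-directions in high-dimensional models. arXiv:1403.7023, 2014.

[7] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[8] R. Mathias. A bound for the matrix square root with application to eigenvector perturbation. *SIAM Journal on Matrix Analysis and Applications*, 18(4), 1997.

[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

## A Appendix: Marginal Tails

### A.1 Proof of Proposition 1

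Let $p\ge9$, and set
$$h=\frac{(0,1,\dots,1)^\top}{\sqrt{p-1}},\qquad R=I+\tfrac12(e_1h^\top+he_1^\top).$$
The spectrum of $R$ lies in $[\frac12,\frac32]$. Take $B_1^*=B_2^*=I$, the Laplacian of a star grounded at its center, and $M_1=M_2=R^{1/2}$. Then $R_i=R$, $\Delta^*=0$, and $S$ is the diagonal. Moreover $\kappa=\alpha=\omega=d=1$, $\mu=\sqrt2$, and $\rho\le3$. The entrywise norms of $\Psi_i$ and $M_i^{-1}$, which appear in [1], are bounded as well.

Let $\xi$ be symmetric, with $\xi^2=p\log p$ with probability $1/(p\log p)$ and $\xi=0$ otherwise. Draw the two samples independently from the law of
$$\widetilde Y=g+\tfrac12\xi h,\qquad g\sim\mathcal N(0,R^2-\tfrac14hh^\top)\ \text{independent of }\xi .$$
This vector has covariance $R^2$. Since $\mathbb E\exp(\xi^2h_j^2/2)\le2$ and $\operatorname{Var}(\widetilde Y_j)\ge\frac14$, it is marginally sub-Gaussian with an absolute parameter.

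Fix $p$ and let $n\to\infty$. The derivative of the square root at $R^2$ is the inverse of the self-adjoint map $H\mapsto RH+HR$. With $u=M_1^{-1}e_1$, the delta method therefore gives
$$\sqrt n\,(\widehat\Psi_1-\widehat\Psi_2)_{11}\Rightarrow\mathcal N(0,2V),\qquad V=\operatorname{Var}(\widetilde Y^\top T\widetilde Y),\qquad T=\int_0^\infty e^{-tR}uu^\top e^{-tR}\,dt .$$
The number $\gamma=h^\top Th=\int_0^\infty(h^\top e^{-tR}u)^2dt$ is computed in the plane spanned by $e_1$ and $h$, so it does not depend on $p$. It is positive, because $h$ has a nonzero component along both eigenvectors $e_1\pm h$, and their eigenvalues differ. Conditioning on $\xi$ yields
$$V\ge\operatorname{Var}(\gamma\xi^2/4)=\gamma^2(p\log p-1)/16 .$$

If (a) holds, then $\widehat\Delta$ is diagonal. Stationarity in the unpenalized entry $(1,1)$ then gives
$$|(\widehat\Psi_1-\widehat\Psi_2)_{11}|=|(\widehat\Gamma\widehat\Delta)_{11}|\le\|\widehat\Psi_1e_1\|\,\|\widehat\Psi_2e_1\|\,\|\widehat\Delta\|_\infty .$$
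The right side is at most $2\|\widehat\Delta\|_\infty$ with probability tending to one. Consequently,
$$\limsup_{n\to\infty}\mathbb P\big(\text{(a) and (b)}\big)\le\mathbb P\big(|\mathcal N(0,2V)|\le2\widetilde C_1\sqrt{p\tau}\big).$$
The ratio $p\tau/V$ is bounded in $p$, so this probability is bounded away from one. It is therefore less than $1-p^{2-\eta}$ for large $p$. ∎

*Remark.* A bound on $\|M_i^{-1}\|_{1,\infty}$ does not restore the result for general positive definite $B_i^*$. The same proof applies with $M_i=I$ and $B_i^*=R^{-1}$. In that case $\Gamma_{S,S}=((R_{jk})^2)_{j,k}$, so $\kappa\le\frac43$. Also $\|\Gamma_{e,S}\|_1\le(p-1)^{-1/2}$ for $e\in S^c$, so one may take $\alpha=\frac12$.

### A.2 Proof of Theorem 2

Put $\ell=\tau+\log n$. Step 2 and (11) use only the column bound from Step 1. It therefore suffices to show, for each network, that with probability at least $1-2e^{-\tau}$,
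$$\|E_i\|\le136\,\sigma\rho\sqrt{p\ell^3/n}. \tag{12}$$

We use the following case of the matrix Bernstein inequality [10, Theorem 1.4]. Let $Z_1,\dots,Z_n$ be independent copies of $Z\in\mathbb R^p$, where $\|Z\|^2\le b$ and $\mathbb EZZ^\top\preceq I$. For $0<x\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_tZ_tZ_t^\top-\mathbb EZZ^\top\Big\|>x\Big)\le2p\exp\Big(-\frac{3nx^2}{8b}\Big). \tag{13}$$

*Truncation.* Drop the index $i$ and put $K=\sigma^2\operatorname{tr}R^2$. Each standardized coordinate $\zeta$ of $\widetilde Y$ satisfies $\mathbb Ee^{\zeta^2/(4\sigma^2)}\le\sqrt2$. Jensen's inequality then gives $\mathbb Ee^{\|\widetilde Y\|^2/(4K)}\le\sqrt2$. Let $Y'=\widetilde Y\,\mathbf 1\{\|\widetilde Y\|^2\le8K\ell\}$. The probability that truncation changes any of the $n$ samples is at most $\sqrt2\,ne^{-2\ell}\le e^{-\tau}$. By Cauchy–Schwarz,
$$\|R^2-\mathbb EY'Y'^\top\|\le\big(\mathbb E\|\widetilde Y\|^4\cdot\sqrt2e^{-2\ell}\big)^{1/2}\le8Ke^{-\ell}\le K/n .$$

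*Concentration.* Let $\theta=32\ell\sqrt{K/n}$ and $m=\lceil\log_2n\rceil$, so that $2^m\theta\ge\|R\|$. For each $r\in\{\theta,2\theta,\dots,2^m\theta\}$, put $Q=(R^2+r^2I)^{1/2}$. Apply (13) to $Z=Q^{-1}Y'$ with $b=8K\ell/r^2$ and $x=\theta/(4r)$. The failure probabilities sum to at most $2p(m+1)e^{-3\ell}\le e^{-\tau}$. The truncation bias adds at most $K/(nr^2)\le\theta/(4r)$. So with probability at least $1-2e^{-\tau}$, for all these $r$,
$$\|Q^{-1}(A^2-R^2)Q^{-1}\|\le\frac\theta{2r}\le\frac12. \tag{14}$$

*Summing the bands.* By (14), $Q^2\preceq2(A^2+r^2I)\preceq2(A+rI)^2$. The spectral projection $P$ of $R$ for $(r/2,r]$ satisfies $\|QP\|\le\sqrt2\,r$. Inequality (5), whose proof used only $A\succeq0$, now gives
$$\|(A-R)P\|\le2\cdot\sqrt2\cdot\frac{\theta}{2r}\cdot\sqrt2\,r=2\theta .$$
For the projection $P$ onto the remaining interval $(0,\theta]$, (14) with $r=\theta$ gives $\|AP\|\le\sqrt2\,\theta$. Hence $\|(A-R)P\|\le3\theta$ there.

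The $m+1\le2\ell$ intervals $(0,\theta],(\theta,2\theta],\dots,(2^{m-1}\theta,2^m\theta]$ cover the spectrum of $R$. Cauchy–Schwarz therefore gives $\|A-R\|\le3\theta\sqrt{2\ell}$. Since $\|E\|\le\mu^2\|A-R\|$ and $\mu^2\sqrt K\le\sigma\rho\sqrt p$, we obtain (12). ∎
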